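# Reproducing a Mean-Field Equilibrium without Observing the Population: A Sharp Threshold for Average-Reward Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum causal entropy inverse reinforcement learning for stationary mean-field games returns a policy that leaves the expert mean-field term invariant. We ask whether $N$ agents, each seeing only its own history, can reproduce the expert statistics in the long run when the dynamics depend on the population. The recovered policy can fail to do so, even when the expert is globally stable. We determine the best error attainable by any decentralised policies. Under a controllability condition and the existence of a stable operating point, this error has order $N^{-1/2}$ if $\Gamma<1$ and order $1/\log N$ if $\Gamma>1$, where $\Gamma$ is defined by a single-agent steering problem. Agents who observe the population attain $N^{-1/2}$ in both cases. The lower bound allows unlimited memory, different roles and shared randomness. The upper bounds give approximate Nash equilibria at unstable mean-field equilibria. For a four-state contagion model we compute $\Gamma$ exactly.

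## 1 Introduction

In a stationary mean-field game (MFG), an agent acts on its own state and treats the population as a fixed distribution (Huang et al., 2006; Lasry and Lions, 2007; Weintraub et al., 2008). Inverse reinforcement learning (IRL) for such games starts from the statistics of an expert population and seeks a policy that would generate them. Anahtarci et al. (2024, 2025) developed the maximum causal entropy approach for discounted games, and Liao et al. (2026) gave a finite-sample theory of reward identification.

Our starting point is the average-reward formulation of Alkır et al. (2026). It requires the expert mean-field term to be invariant when the transition kernel is frozen at that term. If the recovered policy is given to $N$ agents, the kernel is evaluated at their fluctuating empirical distribution. Over a fixed horizon the fluctuations vanish as $N$ grows. Under the average-reward criterion they have unlimited time to be amplified.

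This difficulty is known in the forward problem. Więcek (2020) showed that an average-reward mean-field equilibrium need not approximate a finite-agent Nash equilibrium. Positive results use contraction assumptions (Anahtarci et al., 2023) or dynamics that do not depend on the population (Cohen and Zell, 2024). Errors exponential in the horizon appear in Yardim et al. (2024) and, for imitation, in Ramponi et al. (2023). Lambrecht and Laurière (2026) study imitators that observe the population under common noise. In restless bandits, unstable fluid limits (Weber and Weiss, 1990) can be avoided by a central controller that follows virtual agents (Hong et al., 2023). These works leave open what arbitrary decentralised policies can achieve at an unstable equilibrium.

An agent's own transitions carry a faint trace of any disturbance of the population. If all agents react to this trace, their average reaction is a feedback whose strength is limited by the Fisher information of one trajectory. The problem therefore resembles stabilisation under a data-rate or signal-to-noise constraint (Nair and Evans, 2004; Braslavsky et al., 2007). Here, however, there is no central controller, and the constraint must be derived from the $N$-agent system.

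### 1.1 Contributions

(i) **A sharp threshold.** Theorem 8 shows that the optimal long-run error has order $N^{-1/2}$ when $\Gamma<1$ and order $1/\log N$ when $\Gamma>1$. Accuracy $\epsilon$ thus needs $\Theta(\epsilon^{-2})$ agents on one side and $e^{\Theta(1/\epsilon)}$ on the other.

(ii) **A converse for all decentralised policies.** The logarithmic lower bound covers policies that depend on $N$, on time, on the agent's identity, on its whole history and on shared randomness.

(iii) **Unstable equilibria.** Private memory cancels disturbances to first order at any regular stable operating point. Every equilibrium connected to a globally attracting point of this kind, however unstable, yields a decentralised $O(1/\log N)$-Nash equilibrium.

(iv) **An exact example.** In a four-state model, the maximum causal entropy policy destabilises a stable expert population, and $\Gamma$ has an explicit formula.

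### 1.2 Organisation

Section 2 introduces the model. Section 3 defines the threshold, states the main theorem and develops the linear theory. Section 4 proves the main theorem, Section 5 treats the example, and Section 6 concludes. Three auxiliary proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Mean-Field Games

A game consists of finite state and action spaces $\mathcal X$ and $\mathcal A$ with $|\mathcal X|\ge2$, a kernel $p(\cdot\mid x,a,\mu)$ and a reward $r(x,a,\mu)$. We write $z=(x,a)$, $|\cdot|$ for the $\ell_1$ norm, $e_x$ for a unit vector and $\mathbb R_0^{\mathcal X}$ for the vectors with zero sum. Positive constants $c,C$ may change from line to line and never depend on $N$.

**Assumption 1 (Smoothness and minorisation).** The kernel is twice continuously differentiable in $\mu$, and $p(x'\mid z,\mu)\ge\xi>0$ for all $x',z,\mu$.

A pair $(\pi,\mu)$ is *stationary* if $\mu=\sum_{x,a}\mu(x)\pi(a\mid x)p(\cdot\mid x,a,\mu)$. It is a *mean-field equilibrium* (MFE) if, in addition, $\pi$ maximises the long-run average reward when the population is frozen at $\mu$.

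### 2.2 Inverse Reinforcement Learning

The learner knows $p$ and a feature map $\varphi$ with values in a Hilbert space. The *data* are the mean-field term $\mu_E$ and the feature expectation $\bar\varphi$ of an expert MFE. The unknown reward has the form $r=\langle\theta,\varphi\rangle$ and is Lipschitz in $\mu$. This covers linear and kernel reward models. We abbreviate $p(\cdot\mid z)=p(\cdot\mid z,\mu_E)$.

The occupation measures consistent with the data form the polytope

$$
\mathcal M=\Big\{\nu\in\mathcal P(\mathcal X\times\mathcal A):\ \nu^{\mathcal X}=\mu_E,\ \ \sum_z\nu(z)p(\cdot\mid z)=\mu_E,\ \ \sum_z\nu(z)\varphi(z,\mu_E)=\bar\varphi\Big\},
$$

where $\nu^{\mathcal X}$ is the state marginal. Each element of $\mathcal M$ earns the expert's reward and so defines an MFE.

The solution of Alkır et al. (2026) is the element $\nu^\star\in\mathcal M$ of largest entropy, with policy $\pi^\star(a\mid x)=\nu^\star(x,a)/\mu_E(x)$. Since $-u\log u$ has infinite slope at zero, the support of $\nu^\star$ contains the support of every $\nu\in\mathcal M$.

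### 2.3 Finite Populations and Private Policies

There are $N$ agents, with independent initial states of law $\mu_E$. Let $\mu_t^N$ and $\nu_t^N$ be their empirical state and state–action distributions. Given the past, the agents move independently according to $x^i_{t+1}\sim p(\cdot\mid z_t^i,\mu_t^N)$.

A *private policy* draws $a_t$ from a distribution that depends on the agent's own history $h_t=(z_0,\dots,z_{t-1},x_t)$. A *private profile* assigns such a policy to each agent. The assignment may depend on a shared random variable drawn before play.

**Definition 2 (Reproduction error).** The error of a profile is

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\operatorname{dist}(\nu_t^N,\mathcal M).
$$

Its infimum over private profiles is denoted by $\mathcal E_N$.

A profile is an *$\epsilon$-Nash equilibrium* if no agent can raise its long-run average reward by more than $\epsilon$, even with a policy that observes all agents.

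A *block* is a private policy with a finite horizon $T$, started with erased memory. Its mean-field flow from $\mu$ is the law of one trajectory with $x_0\sim\mu$ and $x_{t+1}\sim p(\cdot\mid z_t,\mathrm{Law}(x_t))$. We write $\nu_t(\mu)=\mathrm{Law}(z_t)$ and call $F(\mu)=\mathrm{Law}(x_T)$ the *map* of the block. These maps are $C^2$, and concatenating blocks composes their maps.

**Lemma 3 (Block approximation).** Suppose that all agents, except at most one, start a block at a common time, relabelled $0$. Define its noise by

$$
W=|\mu_T^N-F(\mu_0^N)|+\sum_{t<T}|\nu_t^N-\nu_t(\mu_0^N)|.
$$

Conditionally on the past, $\mathbb P(W>u)\le Ce^{-cNu^2}$, where $c,C$ depend only on the game and on $T$.

The proof is in Appendix A.

## 3 Linear Response Model

### 3.1 The Response Equation and the Threshold

With derivatives taken at $\mu_E$, set

$$
Pm=\sum_{x,a}m(x)\pi^\star(a\mid x)p(\cdot\mid x,a),\qquad
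J_\nu m=\sum_z\nu(z)D_\mu p(\cdot\mid z)m,\qquad A=P+J_{\nu^\star}.
$$

The operator $A$ on $\mathbb R_0^{\mathcal X}$ is the Jacobian of the population dynamics under $\pi^\star$. The effect of the actions is described by

$$
b(x,a)=p(\cdot\mid x,a)-Pe_x,\qquad \mathcal B=\operatorname{span}\{b(z):\nu^\star(z)>0\}.
$$

Let $\mathcal Q$ be the set of laws $Q$ of $(z_t)_{t\ge0}$ such that, for all $t$,

$$
Q(x_{t+1}=\cdot\mid z_0,\dots,z_t)=p(\cdot\mid z_t),\qquad \nu_t:=\mathrm{Law}(z_t)\in\mathcal M.
$$

This set is convex, and each $Q\in\mathcal Q$ is generated by the private policy $Q(a_t\mid h_t)$. We write $Q^\star$ for the law generated by $\pi^\star$.

For a sequence $m=(m_t)$ in $\mathbb R_0^{\mathcal X}$, define the score and the induced feedback by

$$
Z_t(m)=\frac{m_0(x_0)}{\mu_E(x_0)}+\sum_{s<t}\frac{D_\mu p(x_{s+1}\mid z_s)m_s}{p(x_{s+1}\mid z_s)},
$$

$$
U_t^Q(m)=\mathbb E_Q[Z_t(m)b(z_t)]+(J_{\nu_t}-J_{\nu^\star})m_t.
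$$

Both are linear in $m$. The map $Q\mapsto U^Q$ is affine and vanishes at $Q^\star$. Conditioning on $(h_t,a_t)$ shows that $\hat m_t=\mathbb E_Q[Z_t(m)e_{x_t}]$ satisfies

$$
\hat m_0=m_0,\qquad \hat m_{t+1}=Am_t+U_t^Q(m)+P(\hat m_t-m_t).\tag{1}
$$

For $\gamma>0$, consider the *response equation*

$$
m_0=d,\qquad m_{t+1}=Am_t+\gamma U_t^Q(m).\tag{2}
$$

**Lemma 4 (Linear response).** The block formed by the first $T$ steps of $Q\in\mathcal Q$ satisfies $F(\mu_E)=\mu_E$ and $DF(\mu_E)d=m_T$, where $m$ solves (2) with $\gamma=1$.

*Proof.* By induction, the flow from $\mu_E$ is $Q$. Let $m_t$ be the derivative of $\mathrm{Law}(x_t)$ in the direction $d$. The logarithmic derivative of the probability of $h_t$ is $Z_t(m)$, as in the likelihood-ratio method (Glynn, 1990). Hence $m_t=\hat m_t$, and (1) gives (2). ∎

**Definition 5 (Threshold).** A disturbance $d\in\mathbb R_0^{\mathcal X}$ is *removable at level $\gamma$* if the solution of (2) has $m_T=0$ for some $Q\in\mathcal Q$ and some $T$. Set

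$$
\Gamma=\inf\{\gamma>0:\text{ every }d\text{ is removable at level }\gamma\}.
$$

If $\pi^\star$ is deterministic, then $U^Q=0$ for all $Q$, and we define $\Gamma$ instead as the spectral radius of $A$.

Mixing $Q$ with $Q^\star$ shows that removability persists when $\gamma$ increases. For $\gamma\le1$, equation (2) describes a population in which a fraction $\gamma$ follows $Q$ and the rest follow $\pi^\star$.

**Definition 6 (Regularity).** The data are *regular* if there are $n$ and $C$ with the following property. For all $d\in\mathbb R_0^{\mathcal X}$ and $\nu_0,\dots,\nu_{n-1}\in\mathcal M$, each of the systems

$$
m_{t+1}=(P+J_{\nu_t})m_t+u_t,\qquad m_{t+1}=Pm_t+u_t
$$

can be steered from $m_0=d$ to $m_n=0$ by controls $u_t\in\mathcal B$ with $|u_t|\le C|d|$.

Regularity follows from ordinary rank conditions. Consider the map $u\mapsto\sum_zu(z)p(\cdot\mid z)$ on vectors that are supported on the support of $\nu^\star$ and have zero state marginal. Its range is $\mathcal B$. If it is onto $\mathbb R_0^{\mathcal X}$, the data are regular with $n=1$. If it is injective, then $\mathcal M=\{\nu^\star\}$, and Kalman's rank condition for $(A,\mathcal B)$ and $(P,\mathcal B)$ suffices.

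All these definitions, and Sections 3.2 and 3.3, also apply to any stationary pair, with $\mathcal M$ replaced by the singleton containing its occupation measure.

A finite population eventually visits every configuration, so the upper bounds need a way back to $\mu_E$.

**Assumption 7 (Stable operating point).** There is a regular stationary pair $(\pi^\circ,\mu^\circ)$ whose Jacobian has spectral radius less than one, such that every mean-field flow under $\pi^\circ$ converges to $\mu^\circ$. Moreover, some block maps $\mu_E$ to $\mu^\circ$, and some block maps $\mu^\circ$ to $\mu_E$.

The pair $(\pi^\circ,\mu^\circ)$ need not match the data or be an equilibrium.

**Theorem 8 (Optimal reproduction error).** Under Assumptions 1 and 7, the following hold as $N\to\infty$.

(a) $cN^{-1/2}\le\mathcal E_N\le C/\log N$.

(b) If the data are regular, or if $\pi^\star$ is deterministic, then

$$
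\mathcal E_N=\Theta(N^{-1/2})\ \text{ when }\Gamma<1,\qquad
\mathcal E_N=\Theta(1/\log N)\ \text{ when }\Gamma>1.
$$

(c) Each upper bound is attained by a profile that gives every agent the same private policy and uses no shared randomness. This profile is an $\epsilon$-Nash equilibrium with $\epsilon$ of the same order.

(d) If the data are regular, agents who observe $\mu_t^N$ attain error $O(N^{-1/2})$ for every value of $\Gamma$.

The lower bounds do not require Assumption 7.

### 3.2 Control through Private Memory

The Fisher information that one trajectory carries about a disturbance is

$$
R_t(m)^2=\sum_x\frac{m_0(x)^2}{\mu_E(x)}+\sum_{s<t}I(m_s),\qquad
I(d)=\sum_{z,x'}\nu^\star(z)\frac{(D_\mu p(x'\mid z)d)^2}{p(x'\mid z)}.
$$

Thus $R_t$ is a seminorm, non-decreasing in $t$. Under every $Q\in\mathcal Q$, the score is a centred martingale with $|Z_0|\le CR_0$ and $|Z_{s+1}-Z_s|\le C\sqrt{I(m_s)}$. Burkholder's inequality gives $\|Z_t\|_4\le CR_t$. Consequently,

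$$
|U_t^Q(m)|\le CR_{t+1}(m),\qquad |Am_t+U_t^Q(m)|\le(1-\xi)|m_t|+CR_{t+1}(m),\tag{3}
$$

where we used the contraction of $P$ on $\mathbb R_0^{\mathcal X}$. If all marginals of $Q$ equal $\nu^\star$, then $\|Z_t\|_2=R_t$, and Hölder's inequality yields

$$
\|Z_t(m)\|_1\ge cR_t(m).\tag{4}
$$

The next lemma converts information into control while leaving the occupation measure unchanged.

**Lemma 9 (Control from memory).** For regular data there is $c_0>0$ with the following property. Let $m$ be any sequence, and let $u_t\in\mathcal B$ satisfy $u_t=0$ for $t\le n$ and $|u_t|\le c_0R_{t-n-1}(m)$ for $t>n$. Then some $Q\in\mathcal Q$ has all marginals equal to $\nu^\star$ and satisfies $U_t^Q(m)=u_t$ for all $t$.

*Proof.* We construct the policy recursively, keeping its action probabilities at least $\pi^\star/2$. Use $\pi^\star$ for $t\le n$. For $t>n$, put $t_0=t-n-1$. We claim that, for every state $x$,

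$$
L_x:=\min_{k\in\mathbb R}\mathbb E_Q\big[|Z_t-k|\mathbf 1_{\{x_t=x\}}\big]\ge cR_{t_0}.\tag{5}
$$

Let $Q'$ follow the constructed policy before time $t_0$ and $\pi^\star$ afterwards. On histories $h_t$ we have $Q\ge2^{-n-1}Q'$. Fix $k$ and set $\delta=\mathbb E_{Q'}[|Z_t-k|\mathbf 1_{\{x_t=x\}}]$. For $t_0\le s<t$, the Markov property gives a function $f_s$ with

$$
\mathbb E_{Q'}\big[(Z_t-k)\mathbf 1_{\{x_t=x\}}\mid h_s\big]=Q'(x_t=x\mid x_s)\,\big(Z_s-f_s(x_s)\big).
$$

The probability on the right is at least $\xi$, so $\|Z_s-f_s(x_s)\|_1\le\delta/\xi$ under $Q'$.

Since $\mathbb E_{Q'}[Z_{s+1}\mid h_s,a_s]=Z_s$, it follows that

$$
f_s(x')=\langle p(\cdot\mid x',a),f_{s+1}\rangle+O(\delta)
$$

whenever $\nu^\star(x',a)>0$ and $t_0\le s<t-1$. Averaging over $a$ gives $f_s=P^\top f_{s+1}+O(\delta)$. Subtracting the average gives $\langle u,f_{s+1}\rangle=O(\delta|u|)$ for $u\in\mathcal B$. Hence $\langle P^ju,f_{t-1}\rangle=O(\delta|u|)$ for $j<n$.

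By regularity, each unit vector $d\in\mathbb R_0^{\mathcal X}$ satisfies $P^nd=\sum_{j<n}P^ju^{(j)}$ with bounded $u^{(j)}\in\mathcal B$. Therefore $\langle d,f_{t_0}\rangle=O(\delta)$, so $f_{t_0}$ is within $O(\delta)$ of a constant. As $Z_{t_0}$ is centred, $\|Z_{t_0}\|_1\le C\delta$. Now (4) proves (5).

On $\{x_t=x\}$, let $\psi(h_t)$ be the sign of $Z_t$ minus a conditional median. At the median, choose its value in $[-1,1]$ so that $\mathbb E_Q[\psi\mid x_t]=0$. Then $\mathbb E_Q[Z_t\psi\mathbf 1_{\{x_t=x\}}]=L_x$. Write

$$
u_t=\sum_{x,a}\pi^\star(a\mid x)\alpha(x,a)b(x,a),\qquad \|\alpha\|_\infty\le C|u_t|.
$$

Because $\sum_a\pi^\star(a\mid x)b(x,a)=0$, we may centre $\alpha(x,\cdot)$ under $\pi^\star(\cdot\mid x)$. Choose $a_t=a$ with probability

$$
\pi^\star(a\mid x_t)\big(1+\alpha(x_t,a)\psi(h_t)/L_{x_t}\big),
$$

using $\pi^\star$ if $u_t=0$. For small $c_0$ the bracket lies in $[1/2,3/2]$. The marginal of $z_t$ is $\nu^\star$, and $\mathbb E_Q[Z_tb(z_t)]=u_t$. ∎

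We call $\varepsilon_t=m_{t+1}-Am_t-U_t^Q(m)$ the *defects* of a sequence $m$ relative to $Q$. Small defects can be corrected at the price of a small increase in the level.

**Lemma 10 (Correction of defects).** For regular data and $\beta>0$ there is $\eta_0>0$ with the following property. Suppose that $m_0=d\ne0$, that $m_\tau=0$, and that the defects relative to some $Q\in\mathcal Q$ satisfy

$$
\sum_{s\le t}|\varepsilon_s|^2\le\eta_0^2R_t(m)^2\qquad(t<\tau).
$$

Then $d$ is removable at level $1+\beta$. If $Q=Q^\star$, it is removable at level $\beta$.

*Proof.* Let $Q$ follow $\pi^\star$ from time $\tau$ on, and extend $m$ by zero. This creates no further defects. Write $R_t=R_t(m)$. For $\eta_0\le1$, induction using (3) gives $|m_t|\le CR_t$, and hence $R_{t+1}\le CR_t$.

We seek $m'=m+\Delta$, with $\Delta_0=0$, that solves

$$
m'_{t+1}=Am'_t+U_t^Q(m')+\beta u_t.
$$

Equivalently,

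$$
\Delta_{t+1}=(P+J_{\nu_t})\Delta_t+v_t-\varepsilon_t,\qquad
v_t=\mathbb E_Q[Z_t(\Delta)b(z_t)]+\beta u_t.\tag{6}
$$

Take $u_t=0$ for $t\le n$, which gives $|\Delta_t|\le C\eta_0R_0$ for $t\le n+1$. For $t>n$, use Definition 6 to steer $\Delta_{n+1}$, and each later input $-\varepsilon_s$, to zero within $n$ steps of its appearance. Let $v_t\in\mathcal B$ be the sum of these controls, and let (6) define $u_t\in\mathcal B$. Then $\Delta_t=0$ for large $t$, and

$$
|v_t|^2+\sum_{s\le t}|\Delta_s|^2\le C\eta_0^2R_t^2.
$$

In particular $R_t(\Delta)\le C\eta_0R_t$. For small $\eta_0$ we obtain $R_t(m')\ge R_t/2$ and

$$
|u_t|\le C\eta_0R_t/\beta\le c_0R_{t-n-1}(m')\qquad(t>n).
$$

Lemma 9 provides $Q'$ with $U_t^{Q'}(m')=u_t$. The mixture $(Q+\beta Q')/(1+\beta)$ removes $d$ at level $1+\beta$. If $Q=Q^\star$, then $Q'$ removes it at level $\beta$. ∎

Removability allows a different policy for each disturbance. One block can nevertheless remove them all, by a rank-reduction argument familiar from time-varying output feedback (Artstein and Weiss, 2005).

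**Proposition 11 (First-order cancellation).** Suppose that every disturbance is removable at level one. Then some block satisfies

$$
F(\mu_E)=\mu_E,\qquad DF(\mu_E)=0,\qquad \nu_t(\mu_E)\in\mathcal M\ \text{ for all }t.
$$

The hypothesis holds if the data are regular and $A$ has spectral radius less than one.

*Proof.* Start with one step of $\pi^\star$. While the current Jacobian is non-zero, choose $d\ne0$ in its range and append a block that removes $d$. By Lemma 4 the rank decreases, so the process terminates.

For the last assertion, take $m_t=A^td$ for $t<\tau$ and $m_\tau=0$. Relative to $Q^\star$, the only defect is $-A^\tau d$. For large $\tau$, Lemma 10 applies with $\beta=1$. ∎

### 3.3 Growth above the Threshold

Above the threshold some disturbance grows exponentially, even if the response equation holds only approximately.

**Proposition 12 (Robust growth).** Suppose that the data are regular or that $\pi^\star$ is deterministic, and let $\Gamma>1$. There are a unit vector $d$ and constants $\eta,c>0$ and $\rho>1$ with the following property. If $m_0=d$ and the defects of $m$ relative to some $Q\in\mathcal Q$ satisfy

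$$
|\varepsilon_t|\le\eta\Big((1+t)^3+\sum_{s\le t}|m_s|\Big)\qquad(t<T),\tag{7}
$$

then $\sum_{t\le T}|m_t|\ge c\rho^T$.

*Proof.* First let $\pi^\star$ be deterministic. Choose $\rho\in(1,\Gamma)$ different from the modulus of every eigenvalue of $A$, and take $d$ in the unstable subspace of $A/\rho$. Put $M=\max_{t\le T}\rho^{-t}|m_t|\ge1$. The sequence $\rho^{-t}m_t$ follows $A/\rho$ up to errors of size $C\eta M$. Solving its stable component forwards and its unstable component backwards gives

$$
M\le C\rho^{-T}|m_T|+C\eta M.
$$

For small $\eta$, this yields $|m_T|\ge c\rho^T$.

In the remaining case the data are regular. Choose $\beta>0$ and a unit vector $d$ that is not removable at level $1+\beta$. Fix a large integer $\ell$, write $R_t=R_t(m)$, and set $\rho=(1+\ell^{-2})^{1/(2\ell)}$. Since $R_T\le C\sum_{t\le T}|m_t|$, it suffices to prove that

$$
R_{(k+1)\ell}^2>(1+\ell^{-2})R_{k\ell}^2\qquad\text{whenever }(k+1)\ell\le T.\tag{8}
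$$

Suppose that (8) first fails at $k$, and let $\tau=(k+1)\ell$.

*Step 1: The defects are small before time $\tau$.* By the minimality of $k$, we have $R_s\le3\rho^{s-t}R_t$ for $s\le t\le\tau$. We show by induction that $|m_t|\le C_1R_t$, with $C_1$ independent of $\ell$. If this holds up to time $t$, then (7) gives $|\varepsilon_t|\le C_\ell(1+C_1)\eta R_t$, which is at most $R_t$ for small $\eta$. Inequality (3) closes the induction for a sufficiently large $C_1$. Summing a geometric series, we obtain

$$
\sum_{s\le t}|\varepsilon_s|^2\le C_\ell\,\eta^2R_t^2\qquad(t<\tau).
$$

*Step 2: The disturbance can be faded out.* Let $\chi_t=1$ for $t\le k\ell$, and let $\chi_t$ decrease linearly to $\chi_\tau=0$. Set $\tilde m_t=\chi_tm_t$. Let $\tilde Q$ switch from $Q$ to $\pi^\star$ at an independent random time that exceeds $t$ with probability $\chi_t$. Then $\tilde Q\in\mathcal Q$ and $U_t^{\tilde Q}=\chi_tU_t^Q$. The defects of $\tilde m$ relative to $\tilde Q$ are

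$$
\tilde\varepsilon_t=\chi_t\varepsilon_t+(\chi_{t+1}-\chi_t)m_{t+1}+\chi_tU_t^Q(m-\tilde m).
$$

The last two terms vanish for $t<k\ell$. On the remaining $\ell$ steps, the failure of (8) gives $R_{t+1}(m-\tilde m)\le R_{k\ell}/\ell$, so both terms are $O(R_{k\ell}/\ell)$. It also gives $R_t(\tilde m)\ge R_t/2$. Hence

$$
\sum_{s\le t}|\tilde\varepsilon_s|^2\le\big(C_\ell\,\eta^2+C/\ell\big)R_t(\tilde m)^2\qquad(t<\tau).
$$

Choose $\ell$ large and then $\eta$ small. Lemma 10 makes $d$ removable at level $1+\beta$, a contradiction. ∎

## 4 Finite-Population Model

We now prove Theorem 8.

### 4.1 Upper Bounds and Approximate Equilibria

All the estimates in this subsection use Lemma 3, so they remain valid if one agent behaves arbitrarily.

By local stability and compactness, the convergence in Assumption 7 is uniform in the initial distribution. Thus, for each $\delta>0$, there is a *reset block* that maps the whole simplex to within $\delta/2$ of $\mu_E$. It runs $\pi^\circ$ for a fixed number of steps and then applies the block leading from $\mu^\circ$ to $\mu_E$.

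**The rate $N^{-1/2}$.** Let $\Gamma<1$. There are $\delta>0$ and a block with $\nu_t(\mu_E)\in\mathcal M$ such that

$$
|F(\mu)-\mu_E|\le\tfrac12|\mu-\mu_E|\qquad\text{whenever }|\mu-\mu_E|\le\delta.\tag{9}
$$

This follows from Proposition 11 or, for deterministic $\pi^\star$, by running $\pi^\star$ long enough.

Let all agents repeat a cycle consisting of one reset and $N$ copies of this block. Except with probability $CNe^{-cN}$, every noise in the cycle is at most $\delta/2$. On that event, the distance $D_k$ from $\mu_E$ at the start of the $k$th copy satisfies

$$
D_1\le\delta,\qquad D_{k+1}\le D_k/2+W_k.
$$

The error accumulated during that copy is at most $C(D_k+W_k)$. Since $\mathbb EW_k\le CN^{-1/2}$, the expected average error over the cycle is $O(N^{-1/2})$, whatever its initial configuration.

**Observing the population.** For part (d), let the agents observe $d=\mu^N-\mu_E$ at the start of a block of length $n$. For small $d$, let them play $\pi^\star(a\mid x)(1+\alpha_t(x,a))$, with $\alpha_t(x,\cdot)$ centred and linear in $d$. The linearised dynamics are

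$$
m_{t+1}=Am_t+\sum_z\nu^\star(z)\alpha_t(z)b(z).
$$

By regularity we can arrange that $m_n=0$. Then (9) holds, and the preceding argument applies, because the constants in Lemma 3 do not depend on the policy.

**The rate $1/\log N$.** Apply Proposition 11 to $(\pi^\circ,\mu^\circ)$. Precede the resulting block by the one leading from $\mu_E$ to $\mu^\circ$, and follow it by the one leading back. This *loop* has a fixed length, and its map $G$ satisfies $G(\mu_E)=\mu_E$ and $DG(\mu_E)=0$. Therefore

$$
|G(\mu)-\mu_E|\le C|\mu-\mu_E|^2,
$$

and (9) holds for $G$ with some $\delta>0$.

Let $\Lambda\ge2$ be a Lipschitz constant for the one-step map of $\pi^\star$. A *hold* consists of $\lfloor\log N/(10\log\Lambda)\rfloor$ one-step blocks of $\pi^\star$. Let the agents repeat the following cycle: one reset, then $\lceil\log_2N\rceil$ loops, then $N$ repetitions of a loop followed by a hold.

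Except with probability $CN\log N\,e^{-cN^{1/5}}$, every noise in the cycle is at most $N^{-2/5}$. On this event the initial loops bring the distance from $\mu_E$ below $3N^{-3/10}$. From such a distance, a loop ends within

$$
9CN^{-3/5}+N^{-2/5}\le2N^{-2/5}
$$

of $\mu_E$. The following hold stays within $3N^{1/10}N^{-2/5}=3N^{-3/10}$. These bounds therefore persist through the cycle.

The error during holds is $O(N^{-3/10})$, and the other steps make up a fraction $O(1/\log N)$ of the cycle. This proves the upper bound in part (a).

**The Nash property.** Let $\mathcal J^\star$ be the optimal average reward at $\mu_E$. By minorisation, the average-reward optimality equation has a solution $V$. Lipschitz continuity gives

$$
r(x,a,\mu)+\sum_{x'}p(x'\mid x,a,\mu)V(x')-V(x)\le\mathcal J^\star+C|\mu-\mu_E|.
$$

Sum this inequality along a deviating agent's trajectory. Its average reward exceeds $\mathcal J^\star$ by at most a constant times the error of the profile with that deviation.

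Without a deviation, symmetry gives each agent the expected reward

$$
\mathbb E\sum_z\nu_t^N(z)r(z,\mu_t^N)\ge\mathcal J^\star-C\,\mathbb E\operatorname{dist}(\nu_t^N,\mathcal M).
$$

Both errors obey the bounds above, which proves part (c).

### 4.2 Lower Bounds

Given the past, $N\mu_t^N(x)$ is a sum of independent Bernoulli variables with parameters in $[\xi,1-\xi]$. The Berry–Esseen theorem gives $\mathbb E|\mu_t^N-\mu_E|\ge cN^{-1/2}$, and hence $\mathcal E_N\ge cN^{-1/2}$.

For the logarithmic bound, we extract a solution of (7) from any accurate profile. Fix the agents' initial states and private policies. For a deterministic sequence $q=(q_t)$ in $\mathcal P(\mathcal X)$, let $\mathbb P_q$ be the law of the trajectory of a uniformly chosen agent whose transitions use $q_t$ in place of $\mu_t^N$. Let $\Phi_t(q)$ be the law of $z_t$ under $\mathbb P_q$. It depends only on $q_0,\dots,q_{t-1}$. The next two lemmas are proved in Appendix A.

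**Lemma 13 (Uniform law of large numbers).** Suppose that the $N$ agents move according to $p(\cdot\mid z,q_t)$, where $q_t$ is any function of their joint history. With probability at least $1/2$,

$$
|\nu_t^N-\Phi_t(q)|\le C(1+t)^3N^{-1/2}\qquad\text{for all }t.
$$

The constant does not depend on the policies or the initial states.

**Lemma 14 (Repair of marginals).** Let $\bar Q$ be the law of a process $(\bar z_t)$ whose next state, given the past, has law $p(\cdot\mid\bar z_t)$. Suppose that its marginals are within $\delta$ of $\mathcal M$ for $t\le T$. Then it can be coupled with some $Q\in\mathcal Q$ so that $\mathbb P(z_t\ne\bar z_t)\le C\delta$ for each $t\le T$, with $C$ independent of $T$.

Let $\Gamma>1$, and take $d,\eta,\rho$ from Proposition 12. Set $T=\lceil\log N/\log\rho\rceil$. We will choose a large integer $K$ and then a small $\delta>0$, both independent of $N$. In what follows, $C$ depends on neither.

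Suppose, for large $N$, that some private profile has error less than $\delta^2/(T+1)$. We derive a contradiction.

*Step 1: An accurate window.* Some interval of $T+1$ consecutive times has expected total error at most $\delta^2$. Condition on the shared randomness and on all histories at the start of this interval, choosing a realisation for which the bound persists. After relabelling time, the agents have fixed initial states and private policies, and the event

$$
H=\Big\{\sum_{t\le T}\operatorname{dist}(\nu_t^N,\mathcal M)>\delta\Big\}
$$

has probability at most $\delta$.

Choose an outcome outside $H$ on which the conclusion of Lemma 13 holds, and set $q_t=\mu_t^N$. Then

$$
\sum_{t\le T}|q_t-\mu_E|\le\delta,\qquad |q_t-\Phi_t^{\mathcal X}(q)|\le C(1+t)^3N^{-1/2}.\tag{10}
$$

Let $\bar Q$ be the law $\mathbb P_{\bar q}$ for the constant sequence $\bar q_t=\mu_E$. Coupling one step at a time shows that $\mathbb P_q$ and $\bar Q$, restricted to $[0,T]$, are within $C\delta$ in total variation. For large $N$, the marginals of $\bar Q$ are therefore within $C\delta$ of $\mathcal M$. Let $Q\in\mathcal Q$ be given by Lemma 14.

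*Step 2: A disturbance of bounded relative entropy.* Define deterministic vectors

$$
\omega_t=\mathbb E_Q\Big[\frac{d(x_0)}{\mu_E(x_0)}e_{x_t}\Big]\in\mathbb R_0^{\mathcal X},
$$

so that $\omega_0=d$ and $|\omega_t|\le1$. Put $\vartheta=KN^{-1/2}$. Consider a second system with the same initial states and policies, whose transitions use

$$
q_t'=\mu_t^N+\vartheta\omega_t\mathbf 1_{\{t\le K\}}.
$$

If this is not a probability vector, use $\mu_t^N$ instead. For small $\delta$ and large $N$, this exception does not occur outside $H$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the two systems. Assumption 1 and the chain rule give

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le C(K+1)N\vartheta^2\le CK^3.
$$

By data processing,

$$
\mathbb P'(H)\le\frac{CK^3+\log2}{\log(1/\delta)}\le\frac14,
$$

provided that $\delta$ is small enough given $K$. Applying Lemma 13 again, we find a deterministic sequence $q'$ with $q_0'=q_0+\vartheta d$ such that

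$$
\sum_{t\le T}|q_t'-\mu_E|\le2\delta,\qquad
\big|q_t'-\Phi_t^{\mathcal X}(q')-\vartheta\omega_t\mathbf 1_{\{t\le K\}}\big|\le C(1+t)^3N^{-1/2}.\tag{11}
$$

*Step 3: The difference is an approximate response.* Set $m_t=(q_t'-q_t)/\vartheta$. At a point $\tilde q$ on the segment from $q$ to $q'$, the derivative of $\Phi_t^{\mathcal X}$ in its $s$th argument, for $s<t$ and in the direction $m_s$, is

$$
\mathbb E_{\tilde q}\Big[e_{x_t}\frac{D_\mu p(x_{s+1}\mid z_s,\tilde q_s)m_s}{p(x_{s+1}\mid z_s,\tilde q_s)}\Big].
$$

Replace $\tilde q_s$ by $\mu_E$ in the integrand, then $\mathbb P_{\tilde q}$ by $\bar Q$, and then $\bar Q$ by $Q$. Each replacement costs at most $C\delta|m_s|$. For the last one, we use Lemma 14 and the fact that the integrand involves only three times.

Integrating along the segment and using (10) and (11), we obtain

$$
\big|m_t-\mathbb E_Q[Z_t(m)e_{x_t}]\big|\le C\delta\sum_{s<t}|m_s|+\frac{C(1+t)^3}{K}+\mathbf 1_{\{t>K\}}.
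$$

The last term is at most $(1+t)^3/K$. By (1), the defects of $m$ are

$$
\varepsilon_t=(m_{t+1}-\hat m_{t+1})-P(m_t-\hat m_t).
$$

They therefore satisfy (7) once $K$ is large and $\delta$ is small.

Proposition 12 now gives $\sum_{t\le T}|m_t|\ge c\rho^T\ge cN$. On the other hand, (10) and (11) give $\sum_{t\le T}|m_t|\le3\delta/\vartheta\le\sqrt N$. This is impossible for large $N$. Hence

$$
\mathcal E_N\ge\frac{\delta^2}{T+1}\ge\frac{c}{\log N},
$$

which completes the proof of Theorem 8. ∎

## 5 Illustration: A Contagion Model

A state is a pair $x=(w,v)\in\{-1,1\}^2$, where $w$ is a contagious attribute and $v$ is a position that the agent can influence. The actions are $a=\pm1$. Fix $\lambda>1$ and $g>0$, and define

$$
y(\mu)=\sum_{w,v}\mu(w,v)(w+2gv),\qquad \phi(y)=\sigma\tanh(\lambda y/\sigma).
$$

Here $0<\sigma\le\min\{1/2,g/4\}$ is small enough that $\phi'(g/4)<1$. The next values of $w$ and $v$ are independent, with means $\phi(y(\mu))$ and $a/2$. If $\bar a_t$ is the mean action, the aggregate follows

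$$
y_{t+1}=\phi(y_t)+g\bar a_t.\tag{12}
$$

Thus $\lambda$ measures contagion and $g$ measures the influence of the actions.

The feature is $\varphi=v\,y(\mu)$, and the reward is the congestion term $r=-\varphi$. The expert term $\mu_E$ is uniform, and at this term the agents are indifferent between their actions. The set $\mathcal M$ consists of the measures with uniform state marginal and mean action zero. Consequently $\pi^\star$ is the uniform policy.

Let $w_1,w_2,\dots$ be independent uniform signs, and set $\kappa(\rho)=\mathbb E\big|\sum_{j\ge1}\rho^{-j}w_j\big|$ for $\rho>1$.

**Proposition 15.** This model satisfies Assumptions 1 and 7, and its data are regular.

(a) If all agents use $\pi^\star$, the error and the gain from a unilateral deviation stay bounded away from zero as $N\to\infty$. If $\lambda<1+g/(1+2g)$, the same data are generated by a stationary expert whose error is $O(N^{-1/2})$.

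(b) The threshold is

$$
\Gamma=\frac1{g\lambda}\max_{1<\rho\le\lambda}\frac{\lambda-\rho}{\kappa(\rho)}.
$$

(c) If $\lambda\ge4$, then $\Gamma=\lambda/(4g)$, and every stationary policy consistent with the data is linearly unstable.

*Proof.* Assumption 1 is immediate. Let $\pi^\circ$ be the state-independent policy with mean action $1/2$. After one step, $y_t$ lies in $[g/4,3g/4]$, where (12) is a contraction. This gives a globally attracting, linearly stable $\mu^\circ$.

From any distribution, one choice of $\bar a$ brings the aggregate to either $0$ or $y(\mu^\circ)$. A further step of $\pi^\star$ or $\pi^\circ$ then reaches $\mu_E$ or $\mu^\circ$ exactly.

At both stationary pairs, $P$ vanishes on $\mathbb R_0^{\mathcal X}$, the vector $J_\nu m$ is proportional to $y(m)$, and $y$ does not vanish on $\mathcal B$. One control makes $y(m_1)=0$, after which $m_2=0$. This proves regularity and Assumption 7.

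(a) Under $\pi^\star$ we have $y_{t+1}^N=\phi(y_t^N)+\zeta_{t+1}$. Conditionally on the current states, $\zeta_{t+1}$ is an average of $N$ independent, bounded, centred variables with variance bounded below. Choose $1<\rho<\rho_1<\lambda$ and $y_*>0$ with $|\phi(y)|\ge\rho_1\min\{|y|,y_*\}$. Put

$$
l_j=\min\{\rho^jKN^{-1/2},y_*\}.
$$

From any state, the next aggregate has modulus at least $l_0$ with probability at least $c_K>0$, by the Berry–Esseen theorem. If its modulus is at least $l_j$, the following one has modulus at least $l_{j+1}$ except with probability $2e^{-cNl_j^2}$. For large $K$ and $N$, these probabilities sum to at most $1/2$ over $j\le N$. Hence $|y_t^N|\ge y_*$ for a fraction of time bounded away from zero.

One deviating agent does not affect this estimate. The deviation $a_t=-\operatorname{sign}(y_t^N)$ earns $\frac12\mathbb E|\phi(y_t^N)|+O(1/N)$ at time $t+1$, whereas following $\pi^\star$ earns $O(N^{-1/2})$.

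For the stable expert, take $\mathbb E[a\mid w,v]=-(w+2gv)/(1+2g)$. Then (12) becomes $y\mapsto\phi(y)-gy/(1+2g)$, which is a global contraction in the stated range. Hence $\mathbb E|y_t^N|=O(N^{-1/2})$. The one-step map depends on $\mu$ only through $y(\mu)$, so Lemma 3 gives the error bound.

(b) Write $y_t=y(m_t)$. The response equation becomes

$$
y_{t+1}=\lambda y_t+\gamma g\,\mathbb E[Z_ta_t],\qquad Z_t=Z_0+\lambda\sum_{s<t}y_sw_{s+1}.
$$

The only constraint on the policy is $\mathbb Ea_t=0$. The attainable values of $\mathbb E[Z_ta_t]$ thus fill the symmetric interval of radius $\min_k\mathbb E|Z_t-k|$. We use the fact that the mean modulus of a weighted sum of independent signs is non-decreasing in the modulus of each weight.

Suppose that $\gamma g\lambda\kappa(\rho)\le\lambda-\rho$ for some $\rho\in(1,\lambda]$. Take $d(w,v)=w/4$, so that $Z_0=w_0$ and $y_0=1$. If $y_{s+1}\ge\rho y_s$ for all $s<t$, then $\mathbb E|Z_t|\le\lambda\kappa(\rho)y_t$, and hence $y_{t+1}\ge\rho y_t$. By induction, $d$ is not removable.

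Suppose instead that $\gamma g\lambda\kappa(\rho)>\lambda-\rho$ throughout $(1,\lambda]$. It suffices to reach $y_t=0$, since one step of $\pi^\star$ then gives $m_{t+1}=0$. By symmetry, let $y_0>0$. Apply the most negative feedback until zero is attainable.

If this never happens, then all $y_t$ are positive, and $\bar\rho=\limsup_t y_{t+1}/y_t$ lies in $[0,\lambda]$. For $\rho>\max\{\bar\rho,1\}$ and fixed $j$, we eventually have $y_{t-j}\ge\rho^{-j}y_t$. Adding an independent variable cannot decrease the mean modulus of a symmetric one, so

$$
\bar\rho\le\lambda-\gamma g\lambda\kappa(\rho).
$$

Let $\rho$ decrease to $\max\{\bar\rho,1\}$. If $\bar\rho>1$, this contradicts the hypothesis. If $\bar\rho\le1$, it contradicts $\kappa(\rho)\to\infty$ as $\rho\downarrow1$.

(c) We have $\kappa(\rho)\ge1/\rho$. Equality holds for $\rho\ge2$, because the first term then determines the sign of the sum. For $\lambda\ge4$, the maximum in (b) is therefore $\lambda^2/4$, attained at $\rho=\lambda/2$.

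The Jacobian of any stationary policy consistent with the data is the sum of two operators of rank at most one. One has trace $\lambda$, and the other has norm less than one. The sum has rank at most two and trace greater than three, so it has an eigenvalue outside the unit circle. ∎

For $4\le\lambda<4g$, no stationary policy that fits the data is stable, yet private policies attain error of order $N^{-1/2}$. For $\lambda>\max\{4,4g\}$, the best private profile has error of order $1/\log N$.

## 6 Conclusion

Under the average-reward criterion, invariance of the expert mean-field term does not ensure that a population can reproduce it. Under the hypotheses of Theorem 8, the number $\Gamma$ decides whether agents who see only their own histories can do so at the central limit rate or only at a logarithmic rate. When $\Gamma>1$, a large population that stays closer to $\mathcal M$ than order $1/\log N$ must be using more than private histories and shared randomness. The theorem therefore also yields an inference about what the experts observe.

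Three questions remain unresolved. The exact order at $\Gamma=1$ is not determined. Assumption 7 is sufficient for the error to vanish, but we do not give a necessary and sufficient global condition. Finally, we have no efficient algorithm for computing $\Gamma$ in a general game.

## Appendix A. Auxiliary Results on Finite Populations

**Proof of Lemma 3 (Block approximation).** Treat an agent's history since the start of the block as its state. There are finitely many such histories, and the one-step mean-field recursion for their law is Lipschitz, uniformly over policies.

Given the past, the conforming agents extend their histories independently. By Hoeffding's inequality, the next empirical law differs from the mean-field image of the current one by more than $u$ with probability at most $Ce^{-cNu^2}$. The exceptional agent contributes at most $2/N$, which is absorbed into the constants. Induction over the $T$ steps completes the proof. ∎

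**Proof of Lemma 13 (Uniform law of large numbers).** Generate each action and each transition by the inverse distribution function, using independent uniform variables. For a deterministic sequence $q$, this defines independent trajectories $z_t^i(q)$. The interacting system is obtained by substituting its realised sequence for $q$.

The pair $z_t^i(q)$ depends on $q$ only through comparisons of the agent's uniform variables with at most $D=t|\mathcal X|^2|\mathcal A|$ cumulative transition probabilities. These numbers are common to all agents. Regard an agent's index together with its uniform variables as one sample point. On any $k$ points, the indicators of $\{z_t(q)=z\}$ produce at most $(k+1)^D$ patterns as $q$ varies. Their VC dimension is therefore at most $C(1+t)^2$.

For a class of indicators with VC dimension at most $V\ge1$, the expected uniform deviation of an average of $N$ independent observations from its mean is at most $C\sqrt{V/N}$. This follows from symmetrisation and Dudley's entropy bound (Vershynin, 2018, Section 8.3), neither of which requires identical distributions. Hence

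$$
\mathbb E\sup_q\Big|\frac1N\sum_ie_{z_t^i(q)}-\Phi_t(q)\Big|\le C(1+t)N^{-1/2}.
$$

Markov's inequality and the summability of $(1+t)^{-2}$ give the claim. ∎

**Proof of Lemma 14 (Repair of marginals).** We let a real agent follow a virtual one, in the spirit of Hong et al. (2023). Let $\bar\nu_t$ be the law of $\bar z_t$, and choose $\nu_t\in\mathcal M$ within $\delta$ of it. Couple $x_0\sim\mu_E$ maximally with $\bar x_0$.

Suppose that $x_t\sim\mu_E$. Draw $\bar a_t$ from its conditional law given the virtual history. If $x_t=\bar x_t$, copy this action with probability $\min\{1,\nu_t(\bar z_t)/\bar\nu_t(\bar z_t)\}$. The law of $z_t$ restricted to the copying event is dominated by $\nu_t$. Since $\nu_t^{\mathcal X}=\mu_E$, the actions outside this event can be drawn so that $z_t\sim\nu_t$.

Now couple the two transitions maximally, given the joint past. Then $x_{t+1}\sim\mu_E$, and

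$$
\mathbb P(z_t\ne\bar z_t)\le\mathbb P(x_t\ne\bar x_t)+\delta,\qquad
\mathbb P(x_{t+1}\ne\bar x_{t+1})\le(1-\xi)\,\mathbb P(z_t\ne\bar z_t).
$$

Thus $\mathbb P(z_t\ne\bar z_t)\le2\delta/\xi$ for $t\le T$. After time $T$, let the real agent follow $\pi^\star$. Its law belongs to $\mathcal Q$. ∎
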